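\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\hS}{\hat{\bm{\Sigma}}}
\newcommand{\tS}{\tilde{\bm{\Sigma}}}
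\newcommand{\hQ}{\hat{\mathbf{Q}}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\hmu}{\hat{\bm{\mu}}}
\newcommand{\tmu}{\tilde{\bm{\mu}}}

\begin{document}

\title{An Elementary Asymptotic Analysis of the Randomly Projected Linear Discriminant Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averaging linear discriminants over random projections is a way of classifying data that have more features than samples. Niyazi, Kammoun, Dahrouj, Alouini, and Al-Naffouri showed by random matrix theory that such an ensemble acts asymptotically as a ridge regularization of the covariance matrix, and they constructed a consistent estimator of its misclassification probability. In this work, we give a short proof of both results that quotes no limit theorem for random matrices. The main step is a finite-dimensional inequality: for a positive semidefinite matrix with any spectrum, the inverse averaged over $d$-dimensional Gaussian projections lies between the ridge inverses with $d-3$ and $d+3$ degrees of freedom. The upper bound takes one integration by parts and Jensen's inequality, and the lower bound is the upper bound applied to the orthogonal complement. The chi-square law of inverse Wishart quadratic forms then accounts for the training data.
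\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{inear} Discriminant Analysis (LDA) needs the inverse of a sample covariance matrix, and so cannot be used directly when the number of features $p$ exceeds the number of samples $n$. Regularized LDA (RLDA) restores invertibility by adding a multiple of the identity. Randomly projected LDA (RP-LDA) does so by mapping the data to a smaller dimension $d$ with a Gaussian matrix $\bR$. Durrant and Kab\'an \cite{durrant} proposed to average many RP-LDA discriminants. As the ensemble grows, the inverse of a covariance matrix $\bA$ is thereby replaced with
\begin{equation}\label{eq:K}
\bK_d(\bA)=\E_{\bR}\big[\bR^T(\bR\bA\bR^T)^{-1}\bR\big],
\end{equation}
an estimator of the type introduced by Marzetta, Tucci, and Simon \cite{marzetta}.

Niyazi \emph{et al.} \cite{niyazi} studied this classifier when $n$, $p$, and $d$ grow proportionally. Their central theorem \cite[Theorem 1]{niyazi} identifies the infinite ensemble with RLDA at a specific regularization parameter. From it they obtain deterministic equivalents (DEs) of the error \cite[Theorems 2--5]{niyazi} and their main application, a generalized consistent estimator, or G-estimator, of the error \cite[Theorem 6]{niyazi}. The proof inserts a ridge into \eqref{eq:K}, replaces several random quantities by their means, applies the resolvent theorem of \cite{hachem}, and exchanges limits to remove the ridge. The training data require a second application of \cite{hachem}, the double-resolvent theorem of \cite{benaych}, and, for the G-estimator, two further leave-one-out calculations. Finite ensembles were treated later in \cite{niyazi2}. For the corresponding results on RLDA, see \cite{zollanvari,wang}.

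The same matrix appears in the literature on sketching. For determinantal sampling, its analogue is exactly a ridge inverse \cite{mutny}. For sub-Gaussian sketches, the authors of \cite{derezinski,rebrova} approximate $\bA^{1/2}\bK_d(\bA)\bA^{1/2}$ using rank-one updates and the Hanson--Wright inequality. Their two-sided bounds require $d<\tr\bA/\|\bA\|$ and do not describe $\bK_d(\bA)$ on the null space of $\bA$. Reference \cite{epperly} gives sharp worst-case bounds for a related trace. The result closest to ours, and the shortest alternative route known to us, is that of LeJeune \emph{et al.} \cite[Theorem 4.1]{lejeune}, who prove the ridge equivalence for a single sketch; see \cite{patil} for regression ensembles. Their proof starts from the resolvent theorem of \cite{rubio}, continues it analytically to the real axis, and exchanges limits to reach singular $\bA$. It assumes that the nonzero eigenvalues of $\bA$ stay away from zero, which fails for a sample covariance when $p/n\to1$. The results of \cite{derezinski,rebrova,lejeune} allow non-Gaussian sketches, which neither \cite{niyazi} nor the present paper considers.

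We show that the concentration estimates behind these approximations of $\bK_d(\bA)$ can be dispensed with. Gaussian integration by parts is a standard way of deriving an equation for the trace of a resolvent, and a variance bound is normally used to close that equation \cite{pastur}. We weight the equation by the trace itself. Its nonlinear term then becomes convex, so that Jensen's inequality closes it in the direction we need. Passing to orthogonal complements gives the other direction.

The remaining devices are borrowed. The diagonalization of $\bK_d(\bA)$ goes back to \cite{marzetta}, and the formula for its diagonal entries is used in \cite{niyazi}. The identity between complementary projections is known as Khatri's lemma \cite{khatri}. Conditioning on $\bR$ in order to use classical normal theory is familiar from \cite{lopes}, and differentiating a DE is a standard technique \cite{dobriban,lejeune}.

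In brief, this paper contributes
\begin{itemize}
\item A two-sided bound on $\bK_d(\bA)$ with no assumption on the nonzero spectrum of $\bA$. To our knowledge, this bound is new.
\item A short proof of the equivalence with RLDA, strengthened to hold in spectral norm with a rate.
\item A derivation of all the DEs and of the G-estimator of \cite{niyazi} from that equivalence, without any outside resolvent theorem.
\end{itemize}

Section \ref{sec:classifier} describes the classifier, Section \ref{sec:analysis} states the results, and Section \ref{sec:conclusion} concludes. Complete proofs are in the appendices.

Vectors and matrices are set in bold. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the positive semidefinite order, and $\Phi$ for the standard Gaussian distribution function. As in \cite{niyazi}, $a\asymp b$ means that $a-b\to0$ almost surely. For random sequences, $O(\cdot)$ and $o(\cdot)$ are also meant almost surely. The letters $c$ and $C$ denote positive constants.

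\section{The RP-LDA Ensemble Classifier}\label{sec:classifier}
For $i=0,1$, class $i$ has prior probability $\pi_i>0$ and distribution $\mathcal N(\bmu_i,\bS)$ on $\mathbb R^p$. We observe $n_i$ independent points from class $i$, where the $n_i$ are deterministic and $n=n_0+n_1$. Let $\hmu_0,\hmu_1$ be the sample means and let $\hS$ be the pooled sample covariance, normalized by $\nu=n-2$.

The classifier is supplied with means $\tmu_i$ and a covariance $\tS$. The means are either the true ones or the sample ones, and likewise for the covariance. It is also supplied with deterministic priors $\tilde\pi_i\to\pi_i$. These may be the true priors or the proportions $n_i/n$, whose convergence to $\pi_i$ is then assumed, as it is in the proofs of \cite{niyazi}. Put
\[
\bmu=\bmu_1-\bmu_0,\qquad \hmu=\hmu_1-\hmu_0,\qquad \tmu=\tmu_1-\tmu_0,\qquad \bz_i=\tmu_i-\bmu_i,\qquad L=\ln\frac{\tilde\pi_1}{\tilde\pi_0}.
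\]
Then $\bz_i\sim\mathcal N(\mathbf 0,\eta_i\bS)$, where $\eta_i=0$ for known means and $\eta_i=1/n_i$ for estimated means.

Let $\bR,\bR_1,\ldots,\bR_M$ be independent $d\times p$ matrices with i.i.d.\ $\mathcal N(0,1)$ entries, independent of the data. The ensemble assigns $\bx$ to class $1$ when
\begin{equation}\label{eq:rule}
\tmu^T\bigg(\frac1M\sum_{k=1}^M\bR_k^T(\bR_k\tS\bR_k^T)^{-1}\bR_k\bigg)\Big(\bx-\frac{\tmu_0+\tmu_1}{2}\Big)+L>0.
\end{equation}
The variance of the entries cancels from this rule. We exclude the degenerate case $\tmu=\mathbf 0$.

\section{Asymptotic Performance Analysis of the RP-LDA Ensemble Classifier}\label{sec:analysis}
We first express the error of the infinite ensemble through three statistics. We then state their DEs and their G-estimators.

\subsection{The RP-LDA Infinite Ensemble}
As $M\to\infty$, the average in \eqref{eq:rule} tends to $\bK=\bK_d(\tS)$. Given the training data, the discriminant of a point of class $i$ is then Gaussian, with mean and variance
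\begin{equation}\label{eq:stats}
m_i=\frac{(-1)^{i+1}}{2}\,\tmu^T\bK\tmu-\tmu^T\bK\bz_i+L,\qquad \sigma^2=\tmu^T\bK\bS\bK\tmu .
\end{equation}
The prediction error is therefore
\begin{equation}\label{eq:error}
\varepsilon=\pi_0\Phi(m_0/\sigma)+\pi_1\Phi(-m_1/\sigma),
\end{equation}
and the expected prediction error is $\E\varepsilon$. Since $\Phi(ax+b)\to\Phi(x)$ uniformly in $x$ as $(a,b)\to(1,0)$,
\begin{equation}\label{eq:cont}
\text{changing $m_0$, $m_1$, and $\sigma$ by $o(\sigma)$ changes \eqref{eq:error} by $o(1)$.}
\end{equation}

\subsection{Main Results}
\subsubsection{Deterministic Equivalents}
For $\bA\succeq\mathbf 0$ and $\ell>0$, the degrees of freedom of the ridge inverse $(\bA+\ell\bI)^{-1}$ are
\[
\df_{\bA}(\ell)=\tr\{\bA(\bA+\ell\bI)^{-1}\}.
\]
For $\bA\neq\mathbf 0$, this function decreases strictly from $\rank\bA$ to $0$. For real $s\in(0,\rank\bA)$, let $\lambda_s(\bA)$ be the solution of $\df_{\bA}(\ell)=s$. All of our results rest on the following inequality.

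\begin{proposition}\label{prop}
If $\bA\succeq\mathbf 0$ and $3<d<\rank\bA-3$, then $\bK_d(\bA)$ exists and
\[
\big(\bA+\lambda_{d-3}(\bA)\bI\big)^{-1}\preceq\bK_d(\bA)\preceq\big(\bA+\lambda_{d+3}(\bA)\bI\big)^{-1}.
\]
\end{proposition}

\textbf{Proof:} See Appendix \ref{app:prop}.

From now on, all quantities are indexed by $p$, and $p,n\to\infty$. The growth conditions of \cite{niyazi} are
\begin{enumerate}
\item[(a)] $0<\liminf p/n\le\limsup p/n<\infty$,
\item[(b)] $0<\liminf d/n\le\limsup d/n<1$,
\item[(c)] $0<\liminf d/p\le\limsup d/p<1$,
\item[(d)] $n_i/n\to c_i\in(0,1)$ for $i=0,1$,
\item[(e)] $\|\bmu\|=O(1)$,
\item[(f)] $\|\bS\|=O(1)$,
\item[(g)] $\|\bS^{-1}\|=O(1)$.
\end{enumerate}
Define $\theta=1-d/n$, $\lambda=\lambda_d(\bS)$, $\hat\lambda=\lambda_d(\hS)$, and
\[
\bT=(\bS+\lambda\bI)^{-1},\qquad \bQ=(\hS+\theta\lambda\bI)^{-1},\qquad \hQ=(\hS+\hat\lambda\bI)^{-1}.
\]

\begin{theorem}[Equivalence with RLDA]\label{thm:ridge}
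Under (c)--(g), $\|\bK_d(\bS)-\bT\|=O(1/p)$. If also $\limsup d/n<1$, then
\[
\|\bK_d(\hS)-\hQ\|=O(1/p),\qquad \hat\lambda\asymp\theta\lambda,\qquad \|\hQ-\bQ\|=o(1).
\]
Under these respective conditions, replacing $\bK$ in \eqref{eq:stats} by $\bT$ when $\tS=\bS$, or by $\bQ$ when $\tS=\hS$, changes each of $m_0$, $m_1$, $\sigma^2$, and $\varepsilon$ by $o(1)$.
\end{theorem}

\textbf{Proof:} See Appendix \ref{app:ridge}.

This contains \cite[Theorem 1]{niyazi}. The functions $g(x)$ and $h(x)$ defined there both equal $1-\df_{\bS}(1/x)/d$, so the parameters of that theorem are $\zeta_{\bS}(\bS)=1/\lambda$ and $\zeta_{\hS}(\bS)=1/(\theta\lambda)$. The bound on $d/n$ belongs to the standing regime of \cite{niyazi}, although the statement of that theorem does not repeat it. A remark in Appendix \ref{app:ridge} shows that it cannot be dropped.

The four combinations of known and unknown statistics can be treated together. Let $\omega=\frac1n\tr\{(\bS\bT)^2\}$. Since $\mathbf 0\preceq\bS\bT\preceq\bI$ and $\tr\{\bS\bT\}=d$, we have $\omega\le d/n$. Set
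\[
(\alpha,\kappa)=(1,1)\ \text{ if }\tS=\bS,\qquad (\alpha,\kappa)=\Big(\frac1\theta,\frac1{1-\omega}\Big)\ \text{ if }\tS=\hS .
\]

\begin{theorem}[Known or unknown means and covariance]\label{thm:de}
Under (a)--(g), $m_i\asymp\bar m_i$ and $\sigma^2\asymp\bar\sigma^2$, where
\begin{align*}
\bar m_i&=\frac\alpha2\Big[(-1)^{i+1}\bmu^T\bT\bmu+(\eta_0-\eta_1)d\Big]+L,\\
\bar\sigma^2&=\kappa\alpha^2\Big[\bmu^T\bT\bS\bT\bmu+(\eta_0+\eta_1)n\omega\Big].
\end{align*}
Moreover, $\varepsilon\asymp\E\varepsilon\asymp\bar\varepsilon$, where $\bar\varepsilon$ is \eqref{eq:error} evaluated at $\bar m_0,\bar m_1,\bar\sigma$.
\end{theorem}

\textbf{Proof:} See Appendix \ref{app:de}.

These are the formulas of \cite[Theorems 2--5]{niyazi}. Substitution shows that the fixed-point system there has the explicit solution $\tilde e=1/\lambda$, $1+e=1/\theta$. Hence $\zeta_{\hS}(\bS)(\tilde e\bS+\bI)^{-1}=\bT/\theta$, and the two definitions of $\kappa$ agree. We have kept $L$ where \cite{niyazi} writes its limit. This does not affect the statements about $m_i$. By \eqref{eq:cont}, it does not affect those about $\varepsilon$ when $\sigma$ stays away from zero, as the continuous mapping argument in \cite{niyazi} presupposes.

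\subsubsection{Generalized Consistent Estimator of Error}
When all statistics are unknown, the error can be estimated from the training data alone.

\begin{theorem}[G-estimator]\label{thm:g}
Assume (a)--(g), with $\tmu_i=\hmu_i$ and $\tS=\hS$. Let
\[
\hat m_i=(-1)^{i+1}\Big(\frac12\hmu^T\hQ\hmu-\frac{d}{\theta n_i}\Big)+L,\qquad
\hat\sigma^2=\frac1{\theta^2}\,\hmu^T\hQ\hS\hQ\hmu .
\]
Then $\hat m_i\asymp m_i$ and $\hat\sigma^2\asymp\sigma^2$. For any prior estimates $\hat\pi_i\to\pi_i$, the estimator
\[
\hat\varepsilon=\hat\pi_0\Phi(\hat m_0/\hat\sigma)+\hat\pi_1\Phi(-\hat m_1/\hat\sigma)
\]
satisfies $\hat\varepsilon\asymp\varepsilon$ and $\hat\varepsilon\asymp\E\varepsilon$.
\end{theorem}

\textbf{Proof:} See Appendix \ref{app:g}.

This is \cite[Theorem 6]{niyazi}, in which $\zeta_{\hS}(\hS)=1/\hat\lambda$ and every trace equals $\tr\{\hS\hQ\}=d$. Experiments on tuning $d$ with this estimator can be found in \cite{niyazi}.

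\section{Conclusion}\label{sec:conclusion}
We have reproved the asymptotic results of \cite{niyazi} by elementary means. Averaging over Gaussian projections is ridge regularization to within three degrees of freedom, already in finite dimension. Estimating the covariance rescales the projected quadratic forms by inverse chi-square factors, which explains the factor $1-d/n$ in the regularization parameter, in the DEs, and in the G-estimator. The proofs use the Gaussian assumptions of \cite{niyazi} in an essential way. We have not tried to optimize the constant $3$.

\appendices
\section{Derivation of Deterministic Equivalents}
\subsection{Preliminaries}
Beyond basic probability and linear algebra, we use two classical facts.
\begin{enumerate}
\item[(F1)] If $\br\sim\mathcal N(\mathbf 0,\bI_d)$ and $\mathbf f:\mathbb R^d\to\mathbb R^d$ is smooth, with $\mathbf f$ and its first derivatives of polynomial growth, then $\E[\br^T\mathbf f(\br)]=\E[\dv\mathbf f(\br)]$. This is integration by parts.
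\item[(F2)] The statistics $\hmu_0,\hmu_1,\hS$ are independent, and $\nu\hS$ has the Wishart law $W_p(\nu,\bS)$, hence rank $\min(p,\nu)$. If $\mathbf W\sim W_d(\nu,\mathbf C)$ with $\nu\ge d$ and $\mathbf C\succ\mathbf 0$, then $\bv^T\mathbf C^{-1}\bv/\bv^T\mathbf W^{-1}\bv\sim\chi^2_{\nu-d+1}$ for every fixed $\bv\ne\mathbf 0$ \cite[Theorem 3.2.12]{muirhead}.
\end{enumerate}
We begin with the scalar
\[
t(\bA)=\E_{\bR}\tr\{(\bR\bA\bR^T)^{-1}\}.
\]
By rotation invariance of $\bR$, we may take $\bA=\operatorname{diag}(a_1,\ldots,a_p)$ in the next two proofs. Then $\bR\bA\bR^T=\sum_ja_j\br_j\br_j^T$, where $\br_j$ is the $j$th column of $\bR$.

\begin{lemma}\label{lem:trace}
If $\bA\succeq\mathbf 0$ and $\rank\bA>d+2$, then $t(\bA)<\infty$ and $\df_{\bA}(1/t(\bA))\le d+2$.
\end{lemma}

\begin{IEEEproof}
For $\gamma>0$, let $\bG=(\bR\bA\bR^T+\gamma\bI)^{-1}$, $\tau=\tr\bG$, and $\psi_j(x)=a_jx/(1+a_jx)$. Differentiation with respect to $\br_j$ gives
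\[
\nabla\tau=-2a_j\bG^2\br_j,\qquad \dv(\bG\br_j)=\tau-a_j\tau\,\br_j^T\bG\br_j-a_j\br_j^T\bG^2\br_j .
\]
Since $\|\bG\|\le1/\gamma$, we may apply (F1) to $\mathbf f=\psi_j(\tau)\bG\br_j$. Collecting terms with $(1+a_j\tau)\psi_j(\tau)=a_j\tau$, we get
\begin{align*}
\E[\tau\psi_j(\tau)]&=\E\Big[a_j\br_j^T\big(\tau\bG+\psi_j(\tau)\bG^2+2\psi_j'(\tau)\bG^3\big)\br_j\Big]\\
&\le\E\Big[a_j\br_j^T\big(\tau\bG+2\bG^2\big)\br_j\Big],
\end{align*}
because $\psi_j\le1$, $\bG\preceq\tau\bI$, and $0\le2x\psi_j'(x)\le1$. Sum over $j$ and use $\sum_ja_j\br_j\br_j^T\preceq\bG^{-1}$ to obtain
\[
\sum_j\E[\tau\psi_j(\tau)]\le(d+2)\,\E\tau .
\]
Each function $x\psi_j(x)$ is convex on $x\ge0$, its second derivative being $2a_j/(1+a_jx)^3$. Jensen's inequality and division by $\E\tau$ give
\[
\df_{\bA}(1/\E\tau)=\sum_j\psi_j(\E\tau)\le d+2 .
\]
As $\gamma\downarrow0$, monotone convergence gives $\E\tau\uparrow t(\bA)$. This limit is finite, since otherwise the left side would tend to $\rank\bA>d+2$.
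\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}
\subsubsection{Upper bound}
Here we need only $1\le d<\rank\bA-3$. Let $\bH=\bR^T(\bR\bA\bR^T)^{-1}\bR$, and let $\bA_i$ be $\bA$ with $a_i$ replaced by $0$. By the Sherman--Morrison formula,
\[
H_{ii}=\frac{\xi_i}{1+a_i\xi_i},\qquad \xi_i=\br_i^T(\bR\bA_i\bR^T)^{-1}\br_i .
\]
The inverted matrix is independent of $\br_i$, so $\E\xi_i=t(\bA_i)$. Since $\df_{\bA}\le\df_{\bA_i}+1$, Lemma \ref{lem:trace} gives $1/\E\xi_i\ge\lambda_{d+3}(\bA)$. As $H_{ii}$ is concave in $\xi_i$,
\[
\E H_{ii}\le\frac1{a_i+1/\E\xi_i}\le\frac1{a_i+\lambda_{d+3}(\bA)} .
\]
In particular, $\bH\succeq\mathbf 0$ is integrable. For $j\ne i$, changing the sign of $\br_i$ changes the sign of $H_{ij}$. Thus $\E\bH$ is diagonal, and the upper bound follows.

\subsubsection{Lower bound}
Suppose first that $\bA\succ\mathbf 0$, and let $V$ be the row space of $\bR$. The matrix $\bA^{1/2}\bH\bA^{1/2}$ is the orthogonal projector onto $\bA^{1/2}V$, whose orthogonal complement is $\bA^{-1/2}V^\perp$. The subspace $V^\perp$ is uniformly distributed, so it has the law of the row space of a $(p-d)\times p$ Gaussian matrix. Hence
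\[
\bA^{1/2}\bK_d(\bA)\bA^{1/2}+\bA^{-1/2}\bK_{p-d}(\bA^{-1})\bA^{-1/2}=\bI .
\]
Ridge inverses satisfy the same identity:
\[
\bA^{1/2}(\bA+\ell\bI)^{-1}\bA^{1/2}+\bA^{-1/2}(\bA^{-1}+\ell^{-1}\bI)^{-1}\bA^{-1/2}=\bI .
\]
Take $\ell=\lambda_{d-3}(\bA)$. The trace of the second identity shows that $\ell^{-1}=\lambda_{p-d+3}(\bA^{-1})$. Since $p-d<p-3$, the upper bound gives $\bK_{p-d}(\bA^{-1})\preceq(\bA^{-1}+\ell^{-1}\bI)^{-1}$. Subtracting the two identities yields $\bK_d(\bA)\succeq(\bA+\ell\bI)^{-1}$.

For singular $\bA$, use $\bK_d(\bA)\succeq\bK_d(\bA+\gamma\bI)$ and let $\gamma\downarrow0$ in the bound just proved. Here $\lambda_{d-3}(\bA+\gamma\bI)\to\lambda_{d-3}(\bA)$, because $\df_{\bA+\gamma\bI}$ converges pointwise to the strictly decreasing function $\df_{\bA}$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:ridge}}\label{app:ridge}
The sample covariance enters through the following lemma.

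\begin{lemma}\label{lem:wishart}
Assume (c) and $\limsup d/n<1$. If $\bB\succeq\mathbf 0$ is independent of $\hS$, then
\[
\theta\,t(\hS)=(1+o(1))\,t(\bS),\qquad
\theta\tr\{\bB\bK_d(\hS)\}=(1+o(1))\tr\{\bB\bK_d(\bS)\},\qquad
\tr\hS=(1+o(1))\tr\bS .
\]
\end{lemma}

\begin{IEEEproof}
Condition on $\bB$, which we may suppose nonzero. The first two claims concern
\[
F(\bA)=\sum_j\E_{\bR}\big[\bv_j^T(\bR\bA\bR^T)^{-1}\bv_j\big],
\]
where the $\bv_j$ are the columns of $\bI_d$ or of $\bR\bB^{1/2}$. For large $p$, $F(\bS)$ is finite by Lemma \ref{lem:trace} and Proposition \ref{prop}. For fixed $\bR$, we have $\nu\bR\hS\bR^T\sim W_d(\nu,\bR\bS\bR^T)$. By (F2), passing from $\bS$ to $\hS$ multiplies each quadratic form by a variable with law $\nu/\chi^2_k$, where $k=n-d-1$. Thus $F(\hS)/F(\bS)$ is an average of such variables over $(j,\bR)$, with weights that do not depend on $\hS$. By Jensen's inequality,
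\[
\E\Big(\frac{\theta F(\hS)}{F(\bS)}-1\Big)^4\le\E\Big(\frac{\theta\nu}{\chi_k^2}-1\Big)^4=O(k^{-2})=O(p^{-2}).
\]
Here we used the Cauchy--Schwarz inequality together with $|\theta\nu-k|\le1$, $\E(\chi_k^2-k)^8=O(k^4)$, and $\E(\chi^2_k)^{-8}=O(k^{-8})$. The Borel--Cantelli lemma gives the first two claims. The third follows in the same way, since $\tr\hS/\tr\bS$ is an average of variables with law $\chi^2_\nu/\nu$.
\end{IEEEproof}

\subsubsection{The regularization parameter}
For $\bA\succeq\mathbf 0$ with eigenvalues $a_j$, the Cauchy--Schwarz inequality gives
\[
\df_{\bA}(\ell)^2\le(\tr\bA)\sum_j\frac{a_j}{(a_j+\ell)^2},
\]
which says that $(1/\df_{\bA})'\ge1/\tr\bA$. Integrating,
\begin{equation}\label{eq:stable}
|\lambda_s(\bA)-\lambda_{s'}(\bA)|\le\Big|\frac1s-\frac1{s'}\Big|\tr\bA .
\end{equation}
Now let $\bA$ be $\bS$ or $\hS$. Then $\tr\bA=O(p)$, and Proposition \ref{prop} applies for large $p$. By \eqref{eq:stable}, the interval $J=[\lambda_{d+3}(\bA),\lambda_{d-3}(\bA)]$ has length $O(1/p)$. It contains $\lambda_d(\bA)$. It also contains $1/t(\bA)$: apply Proposition \ref{prop} to the $(p+1)\times(p+1)$ matrix $\bA\oplus0$, and note that the last diagonal entry of $\bK_d(\bA\oplus0)$ is $t(\bA)$.

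The equation $\df_{\bS}(\lambda)=d$ places $\lambda/(p/d-1)$ between the extreme eigenvalues of $\bS$, so $c\le\lambda\le C$. Lemma \ref{lem:wishart} therefore gives
\[
\hat\lambda\asymp\frac1{t(\hS)}\asymp\frac{\theta}{t(\bS)}\asymp\theta\lambda .
\]
In both cases, then, $J$ stays away from zero. The matrices $\bK_d(\bA)$ and $(\bA+\lambda_d(\bA)\bI)^{-1}$ both lie between the two bounds of Proposition \ref{prop}, and
\[
\|(\bA+\ell\bI)^{-1}-(\bA+\ell'\bI)^{-1}\|\le\frac{|\ell-\ell'|}{\ell\ell'} .
\]
This proves the three norm estimates. Combining them with Lemma \ref{lem:wishart} for $\bB=\bu\bu^T$, we also obtain
\begin{equation}\label{eq:first}
\theta\,\bu^T\bQ\bu\asymp\bu^T\bT\bu\qquad\text{whenever $\bu$ is independent of $\hS$ and $\|\bu\|=O(1)$.}
\end{equation}

\subsubsection{The discriminant statistics}
Let $\Delta$ be the norm of the change made to $\bK$, and let $\rho=1+\|\tmu\|+\|\bz_0\|+\|\bz_1\|$. Each $\|\bz_i\|^2$ is at most $\eta_i\|\bS\|$ times a $\chi_p^2$ variable, which is $O(p)$ by the fourth-moment argument above. Hence $\rho^2=O(1+p/n)$. If $\tS=\bS$, then $\Delta=O(1/p)$. If $\tS=\hS$, then $\Delta=o(1)$ and $p=O(n)$. In both cases $\Delta\rho^2\to0$.

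By \eqref{eq:stats}, $m_i$ and $\sigma=\|\bS^{1/2}\bK\tmu\|$ change by $O(\Delta\rho\|\tmu\|)$, and $\sigma^2$ changes by $O(\Delta\rho^2)$. All of these are $o(1)$. Finally, for $\bu=\tmu/\|\tmu\|$ we have $\sigma\ge c\|\tmu\|\,\bu^T\bK\bu$. The factor $\bu^T\bK\bu$ stays away from zero by the norm estimates, \eqref{eq:first}, and $\bT\succeq c\bI$. So the changes in $m_i$ and $\sigma$ are $o(\sigma)$, and \eqref{eq:cont} applies. \hfill$\blacksquare$

\emph{Remark.} To see that the bound on $d/n$ cannot be dropped, take $\bS=\bI$, $p=4n$, $d=n-4$, and known means with $\|\bmu\|=1$. Then $\bK_d(\bS)=(d/p)\bI$. As in Lemma \ref{lem:wishart}, $\frac{p}{\nu d}\bmu^T\bK_d(\hS)\bmu$ is an average of variables with law $1/\chi_3^2$, so it is uniformly integrable with mean $1$. On the other hand, $\frac{p}{\nu d}\bmu^T\bQ\bmu\le\frac{p}{\nu d\theta\lambda}\to\frac13$.

\subsection{Proof of Theorem \ref{thm:de}}\label{app:de}
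The variance involves two resolvents. We obtain its G-estimator and its DE together by differentiating \eqref{eq:first}.

\begin{lemma}\label{lem:second}
Under (a)--(g), if $\bu$ is independent of $\hS$ and $\|\bu\|=O(1)$, then
\[
\bu^T\bQ\hS\bQ\bu\asymp\theta^2\,\bu^T\bQ\bS\bQ\bu\asymp\frac{\bu^T\bT\bS\bT\bu}{1-\omega}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\bD$ be deterministic, with $c\bI\preceq\bD\preceq C\bI$ and $s:=\tr\{\bS(\bS+\bD)^{-1}\}\le d$. Then
\begin{equation}\label{eq:D}
\bu^T\Big(\frac{\hS}{1-s/n}+\bD\Big)^{-1}\bu\asymp\bu^T(\bS+\bD)^{-1}\bu .
\end{equation}
Indeed, multiplying the data and $\bu$ by $\bD^{-1/2}$ preserves the hypotheses and reduces the claim to $\bD=\bI$. In that case $\lambda_s(\bS)=1$, and $\lfloor s\rfloor$ satisfies (b) and (c). Apply \eqref{eq:first} with $\lfloor s\rfloor$ in place of $d$. The corresponding values of $\theta$ and $\lambda$ are $1-s/n+o(1)$ and, by \eqref{eq:stable}, $1+o(1)$. This gives \eqref{eq:D}.

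Return to the original $d,\theta,\lambda$, and fix $y\in[0,\frac12]$. Apply \eqref{eq:D} with $\bD=(y\bS+\lambda\bI)/(1-y)$, for which $s=(1-y)d$, and then with $\bD=y\bS+\lambda\bI$. The results are
\begin{align}
\bu^T\big(b_1(y)\hS+y\bS+\lambda\bI\big)^{-1}\bu&\asymp\bu^T\bT\bu,\label{eq:path1}\\
\bu^T\big(b_2(y)\hS+y\bS+\lambda\bI\big)^{-1}\bu&\asymp\bu^T\bT_y\bu,\label{eq:path2}
\end{align}
where
\[
\bT_y=\big((1+y)\bS+\lambda\bI\big)^{-1},\qquad b_1(y)=\frac{1-y}{1-(1-y)d/n},\qquad b_2(y)=\frac1{1-\frac1n\tr\{\bS\bT_y\}} .
\]

Both relations may be differentiated at $y=0$. To justify this, note that $b_j\ge\frac12$ and that $b_j'$ and $b_j''$ are bounded uniformly in $y$ and $p$. Each side thus has the form $\bu^T\bM(y)^{-1}\bu$ with $\bM\succeq\lambda\bI$ and $\pm\bM',\pm\bM''\preceq C\bM$. Its second derivative is therefore at most $(2C^2+C)\|\bu\|^2/\lambda$ in absolute value. If $f$ is the difference of the two sides, Taylor's formula gives
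\[
|f'(0)|\le\frac{|f(y)-f(0)|}{y}+Cy\|\bu\|^2 .
\]
Letting $p\to\infty$ and then $y\downarrow0$ through the rationals shows that $f'(0)\asymp0$.

Since $b_1(0)=b_2(0)=1/\theta$, both inverses on the left equal $\theta\bQ$ at $y=0$. Also $b_1'(0)=-1/\theta^2$ and $b_2'(0)=-\omega/\theta^2$. The derivatives of \eqref{eq:path1} and \eqref{eq:path2} therefore read
\[
\theta^2\bu^T\bQ\bS\bQ\bu-\bu^T\bQ\hS\bQ\bu\asymp0,\qquad
\theta^2\bu^T\bQ\bS\bQ\bu-\omega\,\bu^T\bQ\hS\bQ\bu\asymp\bu^T\bT\bS\bT\bu .
\]
The lemma follows because $1-\omega\ge\theta\ge c$.
\end{IEEEproof}

It remains to account for the means. Recall that $\tmu=\bmu+\bz_1-\bz_0$ is independent of $\hS$, and that $\|\tmu\|=O(1)$ under (a). If $\bB$ is symmetric and independent of $(\bz_0,\bz_1)$, with $\|\bB\|=O(1)$, then
\begin{equation}\label{eq:quad}
\tmu^T\bB\tmu\asymp\bmu^T\bB\bmu+(\eta_0+\eta_1)\tr\{\bS\bB\},\qquad
\tmu^T\bB\bz_i\asymp(-1)^{i+1}\eta_i\tr\{\bS\bB\}.
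\end{equation}
To see this, normalize so that $\|\bB\|\le1$ and condition on $\bB$. Each difference is a centered polynomial of degree at most two in Gaussian variables, with variance $O(1/n+p/n^2)$. After diagonalization it is a sum of independent terms $a(g^2-1)+bg$ with $g\sim\mathcal N(0,1)$. Its fourth moment is thus $O(n^{-2})$, and the Borel--Cantelli lemma applies.

By \eqref{eq:K}, $\tr\{\bS\bK_d(\bS)\}=d$ exactly. Lemma \ref{lem:wishart} with $\bB=\bS$ then gives $\tr\{\bS\bK\}=(1+o(1))\alpha d$. Taking $\bB=\bK$ in the second relation of \eqref{eq:quad}, we get from \eqref{eq:stats}
\begin{equation}\label{eq:mean}
m_i\asymp(-1)^{i+1}\Big(\frac12\tmu^T\bK\tmu-\alpha\eta_id\Big)+L .
\end{equation}
Theorem \ref{thm:ridge}, together with \eqref{eq:first} and Lemma \ref{lem:second} for $\bu=\tmu$, gives
\[
\tmu^T\bK\tmu\asymp\alpha\,\tmu^T\bT\tmu,\qquad \sigma^2\asymp\kappa\alpha^2\,\tmu^T\bT\bS\bT\tmu .
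\]
Applying \eqref{eq:quad} with $\bB=\bT$ and $\bB=\bT\bS\bT$ yields $m_i\asymp\bar m_i$ and $\sigma^2\asymp\bar\sigma^2$.

If the means are estimated, then $\bar\sigma^2\ge\omega\ge cp/n$ stays away from zero. If they are known, then $m_i-L$, $\sigma^2$, and their DEs are quadratic forms in $\bmu$. The result for $\bmu/\|\bmu\|$ then shows that $m_i-\bar m_i$ and $\sigma^2-\bar\sigma^2$ are $o(\|\bmu\|^2)$, while $\bar\sigma\ge c\|\bmu\|$. In both cases \eqref{eq:cont} gives $\varepsilon\asymp\bar\varepsilon$, and bounded convergence gives $\E\varepsilon-\bar\varepsilon\to0$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:g}}\label{app:g}
Here $\alpha=1/\theta$ and $\eta_i=1/n_i$. Since $\|\bK-\hQ\|=o(1)$, relation \eqref{eq:mean} says that $m_i\asymp\hat m_i$. For the variance, Theorem \ref{thm:ridge} shows that $\bQ\hS\bQ=\bQ-\theta\lambda\bQ^2$ and $\hQ\hS\hQ=\hQ-\hat\lambda\hQ^2$ differ by $o(1)$ in norm. By Theorem \ref{thm:ridge} and Lemma \ref{lem:second},
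\[
\sigma^2\asymp\hmu^T\bQ\bS\bQ\hmu\asymp\frac1{\theta^2}\,\hmu^T\bQ\hS\bQ\hmu\asymp\hat\sigma^2 .
\]
As $\sigma^2\asymp\bar\sigma^2\ge c$ and $\hat\pi_i\to\pi_i$, \eqref{eq:cont} gives $\hat\varepsilon\asymp\varepsilon$. Finally, $\varepsilon\asymp\E\varepsilon$ by Theorem \ref{thm:de}. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{durrant}
R.~J. Durrant and A.~Kab\'an, ``Random projections as regularizers: Learning a linear discriminant ensemble from fewer observations than dimensions,'' in \emph{Proc. Asian Conference on Machine Learning}, PMLR vol.~29, 2013, pp. 17--32.

\bibitem{marzetta}
T.~L. Marzetta, G.~H. Tucci, and S.~H. Simon, ``A random matrix-theoretic approach to handling singular covariance estimates,'' \emph{IEEE Transactions on Information Theory}, vol.~57, no.~9, 2011.

\bibitem{niyazi}
L.~B. Niyazi, A.~Kammoun, H.~Dahrouj, M.-S. Alouini, and T.~Y. Al-Naffouri, ``Asymptotic analysis of an ensemble of randomly projected linear discriminants,'' arXiv:2004.08217, 2020.

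\bibitem{hachem}
W.~Hachem, P.~Loubaton, J.~Najim, and P.~Vallet, ``On bilinear forms based on the resolvent of large random matrices,'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, vol.~49, no.~1, pp. 36--63, 2013.

\bibitem{benaych}
F.~Benaych-Georges and R.~Couillet, ``Spectral analysis of the Gram matrix of mixture models,'' \emph{ESAIM: Probability and Statistics}, vol.~20, pp. 217--237, 2016.

\bibitem{niyazi2}
L.~B. Niyazi, A.~Kammoun, H.~Dahrouj, M.-S. Alouini, and T.~Y. Al-Naffouri, ``An asymptotic study of discriminant and vote-averaging schemes for randomly-projected linear discriminants,'' \emph{Journal of Machine Learning Research}, vol.~25, no. 294, pp. 1--65, 2024.

\bibitem{zollanvari}
A.~Zollanvari and E.~R. Dougherty, ``Generalized consistent error estimator of linear discriminant analysis,'' \emph{IEEE Transactions on Signal Processing}, vol.~63, no.~11, pp. 2804--2814, 2015.

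\bibitem{wang}
C.~Wang and B.~Jiang, ``On the dimension effect of regularized linear discriminant analysis,'' \emph{Electronic Journal of Statistics}, vol.~12, no.~2, pp. 2709--2742, 2018.

\bibitem{mutny}
M.~Mutn\'y, M.~Derezi\'nski, and A.~Krause, ``Convergence analysis of block coordinate algorithms with determinantal sampling,'' in \emph{Proc. AISTATS}, 2020.

\bibitem{derezinski}
M.~Derezi\'nski, F.~Liang, Z.~Liao, and M.~W. Mahoney, ``Precise expressions for random projections: Low-rank approximation and randomized Newton,'' arXiv:2006.10653, 2020.

\bibitem{rebrova}
M.~Derezi\'nski and E.~Rebrova, ``Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition,'' arXiv:2208.09585, 2022.

\bibitem{epperly}
E.~N. Epperly and R.~J. Webber, ``Sharp analysis of sketched least squares and randomized low-rank approximation,'' arXiv:2605.19096, 2026.

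\bibitem{lejeune}
D.~LeJeune, P.~Patil, H.~Javadi, R.~G. Baraniuk, and R.~J. Tibshirani, ``Asymptotics of the sketched pseudoinverse,'' arXiv:2211.03751, 2022.

\bibitem{patil}
P.~Patil and D.~LeJeune, ``Asymptotically free sketched ridge ensembles: Risks, cross-validation, and tuning,'' arXiv:2310.04357, 2023.

\bibitem{rubio}
F.~Rubio and X.~Mestre, ``Spectral convergence for a general class of random matrices,'' \emph{Statistics \& Probability Letters}, vol.~81, no.~5, pp. 592--602, 2011.

\bibitem{pastur}
L.~Pastur and M.~Shcherbina, \emph{Eigenvalue Distribution of Large Random Matrices}. American Mathematical Society, 2011.

\bibitem{khatri}
C.~G. Khatri, ``A note on a MANOVA model applied to problems in growth curve,'' \emph{Annals of the Institute of Statistical Mathematics}, vol.~18, pp. 75--86, 1966.

\bibitem{lopes}
M.~E. Lopes, L.~J. Jacob, and M.~J. Wainwright, ``A more powerful two-sample test in high dimensions using random projection,'' arXiv:1108.2401, 2011.

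\bibitem{dobriban}
E.~Dobriban and Y.~Sheng, ``WONDER: Weighted one-shot distributed ridge regression in high dimensions,'' \emph{Journal of Machine Learning Research}, vol.~21, 2020.

\bibitem{muirhead}
R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\end{thebibliography}

\end{document}
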